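# Monotone $k$-Submodular Function Minimization with Size Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-submodular function gives a value to every choice of $k$ disjoint subsets of an $n$-element domain. We study the minimization of normalized monotone $k$-submodular functions, given by a value oracle, when $B$ elements must be selected in total or when each subset has a prescribed size.

For the total size constraint, we determine the best ratio of randomized algorithms up to an absolute constant. The result holds for all $n,k,B$ and every number $Q\ge C(kn)^2$ of evaluations, where $C$ is a constant. With $t=\ln Q$, the ratio is $\Theta(k+\sqrt{k(n-B)/t})$ if $B\ge\max\{tk,\sqrt{tk(n-B)}\}$, and an explicit formula covers smaller $B$. For the individual size constraint we obtain ratio $O(1+\sqrt{kn/t})$, and we determine the best ratio up to a constant when $k\ge2$ and the sizes are equal. The upper bounds with $t=1$ need only almost linearly many evaluations.

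## 1 Introduction

Many allocation problems ask us to choose some elements of a finite set $V$ and to give each chosen element one of $k$ labels. Let $(k+1)^V$ be the family of tuples $\boldsymbol x=(X_1,\dots,X_k)$ of disjoint subsets of $V$. A function $f:(k+1)^V\to\mathbb R$ is *$k$-submodular* [6] if
$$f(\boldsymbol x)+f(\boldsymbol y)\ge f(\boldsymbol x\sqcap\boldsymbol y)+f(\boldsymbol x\sqcup\boldsymbol y)$$
for all $\boldsymbol x,\boldsymbol y$. Here the $i$-th set of $\boldsymbol x\sqcap\boldsymbol y$ is $X_i\cap Y_i$, and that of $\boldsymbol x\sqcup\boldsymbol y$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$. The function is *monotone* if enlarging the sets never decreases it, and *normalized* if it vanishes when all sets are empty.

Ohsaka and Yoshida [12] gave constant-factor algorithms for maximizing such functions under size constraints. The same functions can also measure a cost. The size constraint then becomes a quota, as in the following two examples.

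**Limiting exposure:** We must give $k$ kinds of confidential prototypes to $B$ testers in a social network, one per tester. We want news of the prototypes to reach as few people as possible.

**Sensing with little data:** We must install $B_i$ sensors of the $i$-th kind at distinct locations. We want the joint entropy of the readings, and hence their compressed size, to be as small as possible.

With the models of [12], both objectives are monotone $k$-submodular. Results on submodular minimization do not apply directly. The oracle cannot be evaluated when an element has two labels, and a monotone submodular extension to all sets of element–label pairs need not exist [15].

**Our contributions:** Let $n=|V|$ and $1\le B\le n$, and put $m=n-B$. The *total size constraint* is $\sum_i|X_i|=B$. The *individual size constraint* is $|X_i|=B_i$ for every $i$, where $B=\sum_iB_i$. By monotonicity, replacing these equalities with lower bounds gives equivalent problems. For $t\ge1$, define
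$$R_{\rm TS}(t)=1+\max_{h\in\{1,\dots,B\}}\frac ht\ln\Bigl(1+\frac{tk(m+h)}{h^2}\Bigr),\qquad
R_{\rm IS}(t)=1+\max_{0<h\le B}\frac ht\ln\Bigl(1+\frac{tkn}{h^2}\Bigr).$$
The second maximum is over real $h$.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $Q\ge C(kn)^2$ and $t=\ln Q$. Consider randomized algorithms that minimize a normalized monotone $k$-submodular function with at most $Q$ evaluations. The best ratio that they can guarantee with probability at least $1/2$ is*

1. *$\Theta(R_{\rm TS}(t))$ under the total size constraint;*
2. *$O(R_{\rm IS}(t))$ under the individual size constraint, and $\Theta(R_{\rm IS}(t))$ if $k\ge2$ and $B_1=\dots=B_k$.*

*The hidden constants do not depend on $n$, $k$, $Q$, or the sizes.*

We always have
$$R_{\rm TS}(t)\le1+k+\sqrt{km/t},\qquad R_{\rm IS}(t)\le1+\sqrt{kn/t}.$$
The first bound is tight up to a constant if $B\ge\max\{tk,\sqrt{tkm}\}$. For example, if $k\le\sqrt n$ and $B=\lfloor n/2\rfloor$, then the best ratio under the total size constraint with polynomially many evaluations is $\Theta(\sqrt{kn/\log n})$.

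Our algorithms also work with $t=1$. They then give ratios $O(k+\sqrt{km})$ and $O(\sqrt{kn})$ with $kn\cdot\mathrm{polylog}(2B)$ evaluations. For the total size constraint with $B=n$, we find the exact threshold for fixed $k$. Expected ratio $k$ takes $kn$ evaluations, whereas ratio $(1-\epsilon)k$ takes exponentially many.

These results concern minimization only. They do not answer the question of [12] on the best ratio for *maximization* under the individual size constraint.

**Related work:** For $k=1$, Svitkina and Fleischer [16] obtained ratio $O(\sqrt{n/\log n})$, even without monotonicity, but their algorithm may select only $B/2$ elements. They also proved that this order is necessary with polynomially many evaluations. Our hard instances adapt theirs. We also borrow their idea of repeating a random experiment until it contains unusually many optimal elements. Our algorithms meet the size constraint exactly.

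Goemans *et al.* [5] approximate a monotone submodular function everywhere by the square root of a linear function, within $O(\sqrt n\log n)$. Doing this for each label gives ratio $O(k\sqrt n\log n)$ for our problems. For coverage functions with $k=1$, ratio $2\sqrt n$ is known [2]. Other covering constraints with submodular costs are studied in [4, 7, 10], and multivariate costs defined on overlapping sets in [14]. Trade-offs between ratio and exponential running time were studied for a different class of subset problems in [3].

Huber and Kolmogorov [6] studied unconstrained $k$-submodular minimization, which is trivial for monotone functions. For unconstrained monotone maximization with $k\ge2$, the ratio $k/(2k-1)$ of Iwata *et al.* [8] was shown to be optimal by Chen [1].

**Organization:** Section 2 collects the basic inequalities. Sections 3 and 4 give algorithms for the total and individual size constraints. Section 5 proves the lower bounds and Theorem 1.1, and Section 6 concludes.

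## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $e$ is the base of the natural logarithm. We view $\boldsymbol x\in(k+1)^V$ both as a vector in $\{0,\dots,k\}^V$ and as the set of *pairs* $(v,\boldsymbol x(v))$ with $v\in\mathrm{supp}(\boldsymbol x)=\{v:\boldsymbol x(v)\ne0\}$. Elements outside the support are *unassigned*. Inclusion of sets of pairs is denoted by $\preceq$.

For an unassigned $v$, let $\Delta_{v,i}f(\boldsymbol x)$ be the increase of $f$ when $(v,i)$ is added to $\boldsymbol x$. We call $f$ *orthant submodular* if $\Delta_{v,i}f(\boldsymbol x)\ge\Delta_{v,i}f(\boldsymbol y)$ whenever $\boldsymbol x\preceq\boldsymbol y$ and $v\notin\mathrm{supp}(\boldsymbol y)$.

**Theorem 2.1** (Ward and Živný [17], monotone case)**.** *A monotone function on $(k+1)^V$ is $k$-submodular if and only if it is orthant submodular.*

From now on, $f$ is normalized, monotone, and $k$-submodular. We fix an optimal solution $\boldsymbol o$ of the problem at hand. Our algorithms build a vector $\boldsymbol s$ from $\boldsymbol0$ by adding one pair at a time. The *cost* of an addition is the increase of $f$. The addition is a *hit* if the pair belongs to $\boldsymbol o$.

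**Lemma 2.2.** *The total cost of the hits is at most $f(\boldsymbol o)$.*

*Proof.* By orthant submodularity, the cost of a hit is at most its marginal value with respect to the earlier hits alone. These marginal values sum to $f(\boldsymbol s\sqcap\boldsymbol o)\le f(\boldsymbol o)$. $\square$

The construction of $\boldsymbol s$ also gives a linear upper bound on $f$. If $v\in\mathrm{supp}(\boldsymbol s)$, let $w(v,i)$ be the marginal value of $(v,i)$ just before $v$ was assigned. Otherwise let $w(v,i)=\Delta_{v,i}f(\boldsymbol s)$. Let $w(\boldsymbol x)$ be the sum of $w$ over the pairs of $\boldsymbol x$. The next lemma is the exchange argument of [8, 12].

**Lemma 2.3.** *For every $\boldsymbol x\in(k+1)^V$, we have $f(\boldsymbol x)\le f(\boldsymbol s)+w(\boldsymbol x)$.*

*Proof.* Start from $\boldsymbol x$ and go through the pairs $(v,i)$ of $\boldsymbol s$ in the order of their addition. For each, first set coordinate $v$ to $0$, and then set it to $i$.

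After the first operation, the vector contains all earlier pairs of $\boldsymbol s$. This operation therefore decreases $f$ by at most $w(v,\boldsymbol x(v))$, and by $0$ if $\boldsymbol x(v)=0$. The second operation does not decrease $f$.

The final vector consists of $\boldsymbol s$ and the pairs of $\boldsymbol x$ outside $\mathrm{supp}(\boldsymbol s)$. Its value is at most $f(\boldsymbol s)$ plus the weights of those pairs. Adding these bounds proves the lemma. $\square$

**Guessing the optimum.** Let $\boldsymbol x_0$ be a feasible solution that minimizes the largest value of $f$ on a single one of its pairs, and call this value $\lambda_0$. After $kn$ evaluations, $\boldsymbol x_0$ can be found by sorting or by bipartite $b$-matching. Monotonicity and orthant submodularity give
$$\lambda_0\le f(\boldsymbol o)\le f(\boldsymbol x_0)\le B\lambda_0.$$
Thus $\boldsymbol x_0$ is $B$-approximate, and it is optimal if $\lambda_0=0$. Otherwise one of the *guesses* $\lambda=2^q\lambda_0$, $q=0,\dots,\lceil\log_2B\rceil$, satisfies $f(\boldsymbol o)\le\lambda<2f(\boldsymbol o)$.

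We use the standard inequalities
$$\frac u{1+u}\le\ln(1+u)\le\frac u{\sqrt{1+u}}\le\min\{u,\sqrt u\}\qquad(u>0).\tag{1}$$
Together with $\ln(1+u+u')\le\ln(1+u)+\ln(1+u')$, they give the upper bounds on $R_{\rm TS}$ and $R_{\rm IS}$ stated in Section 1. The tightness claim there follows by taking $h=\lceil\max\{tk,\sqrt{tkm}\}\rceil$, for which $tk(m+h)/h^2\ge1/4$.

**Lemma 2.4.** *Let $h,t,\rho>0$ and $a\ge\frac ht\ln(1+t\rho/h)$. Then $h\ln(\rho/a)\le ta$.*

*Proof.* Put $u=t\rho/h$. By (1), $\rho/a\le u/\ln(1+u)\le1+u$. Hence $h\ln(\rho/a)\le h\ln(1+u)\le ta$. $\square$

## 3 Minimizing $k$-submodular Functions with the Total Size Constraint

In this section we consider
$$\min f(\boldsymbol x)\qquad\text{subject to }|\mathrm{supp}(\boldsymbol x)|=B.$$
We index each iteration by the number $j$ of elements still needed. At the start of iteration $j$ there are $m+j$ unassigned elements, and at least $j$ of them lie in $\mathrm{supp}(\boldsymbol o)$. Hence at least a $1/\rho_j$ fraction of the available pairs would be hits, where
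$$\rho_j=\frac{k(m+j)}j.$$

### 3.1 A randomized greedy algorithm

Algorithm 1 chooses pairs with probability inversely proportional to their cost, as in Pitt's algorithm for vertex cover [13].

---

**Algorithm 1** $k$-Harmonic-TS

**Input:** $f$ and $B$.
**Output:** a vector $\boldsymbol s$ with $|\mathrm{supp}(\boldsymbol s)|=B$.

1. $\boldsymbol s\leftarrow\boldsymbol0$.
2. **for** $j=B$ down to $1$ **do**
3. &emsp;Evaluate $\Delta_{v,i}f(\boldsymbol s)$ for all unassigned $v$ and all $i\in[k]$.
4. &emsp;**if** $j\le\sqrt{km}$ or some value is $0$ **then** add a pair of smallest value to $\boldsymbol s$.
5. &emsp;**else** add $(v,i)$ with probability proportional to $1/\Delta_{v,i}f(\boldsymbol s)$.
6. **return** $\boldsymbol s$.

---

**Theorem 3.1.** *Algorithm 1 evaluates $f$ at most $knB$ times, and its output satisfies $\mathbf E[f(\boldsymbol s)]\le(k+2\sqrt{km})f(\boldsymbol o)$. If $B=n$, expected ratio $k$ can be obtained with $kn$ evaluations.*

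*Proof.* In an execution of Line 5, let $Z$ be the sum of the reciprocal values. The expected cost is $k(m+j)/Z$, and hits contribute at least $j/Z$ to it. The quotient of these quantities is $\rho_j\le k+\sqrt{km}$. By Lemma 2.2, the expected total cost of Line 5 is at most $(k+\sqrt{km})f(\boldsymbol o)$.

Line 4 has positive cost at most $\sqrt{km}$ times. Each time, some pair of $\boldsymbol o$ is available, so the cost is at most $f(\boldsymbol o)$.

If $B=n$, every element has a pair in $\boldsymbol o$. We can then restrict each iteration to the $k$ pairs of one unassigned element, and the quotient is $k$. $\square$

### 3.2 An optimal trade-off by random sampling

To use a larger budget, we repeat a randomized algorithm and keep its best output. For this we need a lower bound on the probability of an unusually cheap output. Algorithm 2 modifies the selection rule so that it controls an exponential moment. It also examines only a sample of the elements in each iteration, following [11, 12].

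---

**Algorithm 2** $k$-Stochastic-Harmonic-TS

**Input:** $f$, $B$, a parameter $t\ge1$, and a guess $\lambda>0$.
**Output:** a vector $\boldsymbol s$ with $|\mathrm{supp}(\boldsymbol s)|=B$.

1. $\boldsymbol s\leftarrow\boldsymbol0$, $\alpha\leftarrow6R_{\rm TS}(t)$, and $\theta\leftarrow t/(\alpha\lambda)$.
2. **for** $j=B$ down to $1$ **do**
3. &emsp;Draw $\lceil8\frac{m+j}j\ln(2B)\rceil$ unassigned elements uniformly with replacement.
4. &emsp;List the $k$ pairs of each draw, keeping repetitions.
5. &emsp;$c_j\leftarrow\min\{1,(\alpha/(2\rho_j))^{1/\alpha}\}$.
6. &emsp;For each entry $(v,i)$, compute $D=\exp((\alpha-1)\theta\,\Delta_{v,i}f(\boldsymbol s))-c_j$.
7. &emsp;Add an entry with $D=0$ if one exists. Otherwise add an entry with probability proportional to $1/D$.
8. **return** $\boldsymbol s$.

---

**Theorem 3.2.** *Let $t\ge1$ and $0<\delta\le1/2$. By repeating Algorithm 2, we obtain a $48R_{\rm TS}(t)$-approximate solution with probability at least $1-\delta$, using $O(e^{2t}kn\log^3(2B)\log(1/\delta))$ evaluations.*

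The following lemma analyzes one iteration.

**Lemma 3.3.** *Let $\alpha>1$, $0<\pi<1$, and $c=\min\{1,(\alpha\pi)^{1/\alpha}\}$. Let $z_1,\dots,z_L\ge0$, and let $\chi_1,\dots,\chi_L\in\{0,1\}$ have sum at least $\pi L$. Choose $\ell$ as in Line 7, with $D_\ell=e^{(\alpha-1)z_\ell}-c$. Then*
$$\mathbf E\bigl[e^{(\alpha\chi_\ell-1)z_\ell}\bigr]\ge c.$$

*Proof.* We first show that, for every $z\ge0$,
$$\pi e^{(\alpha-1)z}+(1-\pi)e^{-z}\ge c.\tag{2}$$
If $\alpha\pi\ge1$, then convexity bounds the left side from below by $e^{(\alpha\pi-1)z}\ge1$. Otherwise, the AM–GM inequality with weights $1/\alpha$ and $1-1/\alpha$ bounds it from below by
$$(\alpha\pi)^{1/\alpha}\Bigl(\frac{1-\pi}{1-1/\alpha}\Bigr)^{1-1/\alpha}\ge c.$$

If the chosen entry has $D_\ell=0$, then $z_\ell=0$ and $c=1$, and the lemma holds. Suppose that all $D_\ell$ are positive. It suffices to show
$$\sum_{\ell=1}^L\frac{e^{(\alpha\chi_\ell-1)z_\ell}-c}{D_\ell}\ge0.$$
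A term with $\chi_\ell=1$ equals $1$. By (2), a term with $\chi_\ell=0$ is at least $-\pi/(1-\pi)$. At least $\pi L$ terms are of the first kind, so the sum is non-negative. $\square$

**Lemma 3.4.** *If $\lambda\ge f(\boldsymbol o)$, then one run of Algorithm 2 satisfies $\Pr[f(\boldsymbol s)\le4\alpha\lambda]\ge e^{-2t}/3$.*

*Proof.* Let $d_j$ be the cost of iteration $j$, and let $\chi_j$ indicate whether it is a hit. Condition on all earlier iterations. By the Chernoff bound, with probability at least $1-1/(2B)$, at least a $1/(2\rho_j)$ fraction of the listed entries belong to $\boldsymbol o$. Applying Lemma 3.3 on this event, we see that the conditional expectation of $e^{\theta(\alpha\chi_j-1)d_j}$ is at least $(1-\frac1{2B})c_j$.

We have $\sum_jd_j=f(\boldsymbol s)$, and Lemma 2.2 gives $\theta\alpha\sum_j\chi_jd_j\le t$. Therefore
$$\mathbf E\bigl[e^{t-\theta f(\boldsymbol s)}\bigr]\ge\Bigl(1-\frac1{2B}\Bigr)^B\prod_{j=1}^Bc_j\ge\frac12\prod_{j=1}^Bc_j.\tag{3}$$

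We claim that $\prod_jc_j\ge e^{-t}$. Since $\rho_j$ is non-increasing, the indices with $c_j<1$ form a set $\{1,\dots,h\}$, which we may assume non-empty. For $j\le h$ we have $\rho_j\le h\rho_h/j$. Write $R=R_{\rm TS}(t)$. Using $h!\ge(h/e)^h$, $\alpha\ge2eR$, and Lemma 2.4, we get
$$-\sum_j\ln c_j=\frac1\alpha\sum_{j=1}^h\ln\frac{2\rho_j}\alpha\le\frac h\alpha\ln\frac{2e\rho_h}\alpha\le\frac h\alpha\ln\frac{\rho_h}R\le\frac{tR}\alpha\le t.$$

Let $P=\Pr[f(\boldsymbol s)\le4\alpha\lambda]$. The left side of (3) is at most $Pe^t+e^{-3t}$. Hence $P\ge e^{-2t}(1/2-e^{-2t})\ge e^{-2t}/3$. $\square$

*Proof of Theorem 3.2.* For each guess, run Algorithm 2 independently $\lceil3e^{2t}\ln(1/\delta)\rceil$ times, and return the best output. Consider the guess with $f(\boldsymbol o)\le\lambda<2f(\boldsymbol o)$. By Lemma 3.4, with probability at least $1-\delta$ some run has value at most $4\alpha\lambda\le48R_{\rm TS}(t)f(\boldsymbol o)$.

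There are $O(\log(2B))$ guesses, and the number of evaluations in one run is
$$k\sum_{j=1}^B\Bigl\lceil8\frac{m+j}j\ln(2B)\Bigr\rceil=O(kn\log^2(2B)).\qquad\square$$

## 4 Minimizing $k$-submodular Functions with the Individual Size Constraint

We now consider
$$\min f(\boldsymbol x)\qquad\text{subject to }|X_i|=B_i\text{ for all }i\in[k].$$
Here a cheap partial solution may have no cheap completion, so the algorithms of Section 3 do not apply. Algorithm 3 instead builds a random vector $\boldsymbol s$ that ignores the constraint. It uses $\boldsymbol s$ only to obtain the weights of Lemma 2.3, and then minimizes these weights by minimum-cost flow. Minimizing a linear upper bound is a familiar step for $k=1$ [9]. Our task is to make that bound small at $\boldsymbol o$.

---

**Algorithm 3** $k$-Sample-and-Solve-IS

**Input:** $f$, $B_1,\dots,B_k$, a parameter $t\ge1$, and a guess $\lambda>0$.
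**Output:** a feasible solution.

1. $\boldsymbol s\leftarrow\boldsymbol0$, $N\leftarrow kn$, $\alpha\leftarrow R_{\rm IS}(t)$, and $T\leftarrow\lceil N/\alpha\rceil$.
2. **for** $j=1$ to $T$ **do**
3. &emsp;Draw $(v,i)$ uniformly from $V\times[k]$.
4. &emsp;**if** $v$ is unassigned **then** add $(v,i)$ to $\boldsymbol s$ with probability
$$\min\Bigl\{1,\ \frac\alpha k,\ \frac{\alpha^2\lambda}{N\,\Delta_{v,i}f(\boldsymbol s)}\Bigr\},$$
&emsp;where the last term is $+\infty$ if its denominator is $0$.
5. Compute the weights $w$ of Lemma 2.3.
6. **return** a feasible $\boldsymbol x$ minimizing $w(\boldsymbol x)$.

---

**Theorem 4.1.** *Let $t\ge1$ and $0<\delta\le1/2$. Under the individual size constraint, a $28R_{\rm IS}(t)$-approximate solution can be found with probability at least $1-\delta$, using $O(e^tkn\log(2B)\log(1/\delta))$ evaluations.*

If $\alpha\ge B$, the solution $\boldsymbol x_0$ of Section 2 already has the required ratio. We therefore assume $\alpha<B$, which implies $T\le2N/\alpha$.

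**Lemma 4.2.** *If $\lambda\ge f(\boldsymbol o)$, then $\Pr[f(\boldsymbol s)+w(\boldsymbol o)\le14\alpha\lambda]\ge e^{-t}/2$.*

*Proof.* At a given moment, call a pair of $\boldsymbol o$ *large* if its element is unassigned and its marginal value is at least $\alpha\lambda/B$. We compare the algorithm with a *guided process*. This process is identical to the algorithm, except that it always accepts a drawn pair that is large.

We first compare the probabilities. Suppose that a large pair with marginal value $d$ is drawn, and put $h=\alpha\lambda/d\le B$. The last term in Line 4 equals $\alpha h/N\le\alpha/k$. Thus the algorithm accepts the pair with probability $\min\{1,\alpha h/N\}$. By Lemma 2.4 with $\rho=N/h$ and $a=\alpha$, this is at least
$$e^{-t\alpha/h}=e^{-td/\lambda}.$$
By Lemma 2.2, the values $d$ of the accepted large pairs sum to at most $\lambda$. Hence every history of the guided process is at least $e^{-t}$ times as likely under the algorithm.

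By Markov's inequality, it remains to show that $\mathbf E[f(\boldsymbol s)+w(\boldsymbol o)]\le7\alpha\lambda$ in the guided process. All expectations below refer to that process.

Let $W_j$ be the sum of the marginal values of the large pairs before iteration $j$, and let $W_{T+1}$ be this sum at the end. Marginal values only decrease, so $W_1\ge\dots\ge W_{T+1}$. Given the past, large pairs contribute $W_j/N$ to the expected cost of iteration $j$. Lemma 2.2 therefore gives
$$\sum_{j=1}^T\mathbf E[W_j]\le N\lambda,\qquad\mathbf E[W_{T+1}]\le\frac{N\lambda}T\le\alpha\lambda.\tag{4}$$

Large pairs cost at most $\lambda$ in total. By Line 4, the other pairs contribute at most $\alpha^2\lambda/N$ to the expected cost of each iteration. Hence $\mathbf E[f(\boldsymbol s)]\le(1+2\alpha)\lambda$.

The weight of a pair of $\boldsymbol o$ is fixed just before its element is assigned, or at the end if this never happens. We distinguish four cases according to the situation at that moment.

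- The pair is not large. These pairs have total weight at most $B\cdot\alpha\lambda/B=\alpha\lambda$.
- The pair is large and is itself added. These pairs have total weight at most $\lambda$, by Lemma 2.2.
- The pair is large and its element receives another label. In one iteration, this happens to a given large pair with probability at most $(k/N)(\alpha/k)=\alpha/N$. By (4), these pairs have expected total weight at most $\alpha\lambda$.
- The pair is large at the end. By (4), these pairs have expected total weight at most $\alpha\lambda$.

Altogether, $\mathbf E[f(\boldsymbol s)+w(\boldsymbol o)]\le(5\alpha+2)\lambda\le7\alpha\lambda$. $\square$

*Proof of Theorem 4.1.* By Lemma 2.3, the output $\boldsymbol x$ of a run satisfies
$$f(\boldsymbol x)\le f(\boldsymbol s)+w(\boldsymbol x)\le f(\boldsymbol s)+w(\boldsymbol o).$$
For each guess, perform $\lceil2e^t\ln(1/\delta)\rceil$ independent runs, and return the best output. By Lemma 4.2, with probability at least $1-\delta$ its value is at most $28\alpha f(\boldsymbol o)$. One run uses at most $T+N=O(kn)$ evaluations. $\square$

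The proof uses only two properties of the constraint: feasible solutions have at most $B$ pairs, and non-negative linear functions can be minimized over them. The second property also lets us find $\boldsymbol x_0$, by binary search with $0/1$ weights. Theorem 4.1 thus holds for every constraint with these two properties.

## 5 Lower Bounds

Our instances hide a cheap solution inside a truncated counting function, as in [5, 16].

Fix $U\subseteq V$, $\kappa\in[k]$, and integers $h\ge1$ and $\gamma\ge0$. Call the pairs in $U\times[\kappa]$ *counted*, and let $\|\boldsymbol x\|$ be the number of counted pairs of $\boldsymbol x$. For a vector $\boldsymbol y$ consisting of $h$ counted pairs, let $a_{\boldsymbol y}(\boldsymbol x)$ be the number of pairs common to $\boldsymbol x$ and $\boldsymbol y$. Define
$$f_0(\boldsymbol x)=\min\{h,\|\boldsymbol x\|\},\qquad
f_{\boldsymbol y}(\boldsymbol x)=\min\bigl\{h,\ \|\boldsymbol x\|-a_{\boldsymbol y}(\boldsymbol x)+\min\{a_{\boldsymbol y}(\boldsymbol x),\gamma\}\bigr\}.$$
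Sums and truncations of monotone submodular set functions are monotone submodular. Both functions are therefore normalized, monotone, and orthant submodular, and so they are $k$-submodular by Theorem 2.1.

**Lemma 5.1.** *Let $\boldsymbol y$ be random, and suppose that the following conditions hold.*

1. *Every feasible solution has at least $h$ counted pairs.*
2. *Every possible $\boldsymbol y$ extends to a feasible solution with no further counted pairs.*
3. *For every fixed $\boldsymbol x$ with $\|\boldsymbol x\|\le h$, we have $\Pr[a_{\boldsymbol y}(\boldsymbol x)>\gamma]\le\eta$.*

*Then the optimum of each $f_{\boldsymbol y}$ is at most $\gamma$. Moreover, for every randomized algorithm with at most $Q$ evaluations, there is a $\boldsymbol y$ for which it finds a feasible solution of $f_{\boldsymbol y}$-value less than $h$ with probability at most $(Q+1)\eta$.*

*Proof.* The bound on the optimum follows from condition 2.

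Fix $\boldsymbol x$. If $f_{\boldsymbol y}(\boldsymbol x)\ne f_0(\boldsymbol x)$, then $a_{\boldsymbol y}(\boldsymbol x)>\gamma$, and fewer than $h-\gamma$ counted pairs of $\boldsymbol x$ lie outside $\boldsymbol y$. When $\|\boldsymbol x\|\le h$, this has probability at most $\eta$. When $\|\boldsymbol x\|>h$, fix any $h$ counted pairs of $\boldsymbol x$. More than $\gamma$ of them must lie in $\boldsymbol y$, which again has probability at most $\eta$.

Now fix the random choices of the algorithm and run it on $f_0$. With probability at least $1-(Q+1)\eta$ over $\boldsymbol y$, the two functions agree on all its queries and on its output. The run on $f_{\boldsymbol y}$ is then identical, and a feasible output has value $h$ by condition 1. Averaging gives the required $\boldsymbol y$. $\square$

**Theorem 5.2.** *Let $t\ge1$. Suppose that an algorithm uses at most $e^t$ evaluations and is $\alpha$-approximate with probability at least $1/2$ on every normalized monotone $k$-submodular function.*

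1. *Under the total size constraint, $\alpha\ge(R_{\rm TS}(t)-1)/8$.*
2. *Under the individual size constraint with $k\ge2$ and equal sizes, $\alpha\ge(R_{\rm IS}(t)-1)/288$.*

*Proof.* We begin with a calculation common to both cases. Put
$$\rho=\frac{\kappa|U|}h,\qquad u=\frac{t\rho}h,\qquad a=\frac ht\ln(1+u),\qquad\beta=\Bigl\lceil\frac{8h}a\Bigr\rceil,\qquad\gamma=\beta-1.$$
Suppose that conditions 1 and 2 of Lemma 5.1 hold, and that
$$\Pr[\text{all pairs of }P\text{ lie in }\boldsymbol y]\le(e/\rho)^\beta\quad\text{for every set }P\text{ of }\beta\text{ pairs}.\tag{5}$$
By the union bound and (1), the probability in condition 3 is at most
$$\binom h\beta\Bigl(\frac e\rho\Bigr)^\beta\le\Bigl(\frac{e^2h}{\beta\rho}\Bigr)^\beta\le\Bigl(\frac{\ln(1+u)}u\Bigr)^\beta\le(1+u)^{-\beta/2}\le e^{-4t}.$$
Since $(e^t+1)e^{-4t}<1/2$, Lemma 5.1 forces $\alpha\gamma\ge h$. As $\gamma<8h/a$, we obtain $\alpha\ge a/8$.

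*Total size.* Let $h$ attain the maximum in $R_{\rm TS}(t)$. Take $\kappa=k$ and $|U|=m+h$, and let $\boldsymbol y$ be uniform among vectors consisting of $h$ counted pairs.

Exactly $B-h$ elements lie outside $U$, so conditions 1 and 2 hold. Any $\beta$ given pairs lie in $\boldsymbol y$ with probability at most $(h/(k|U|))^\beta$, so (5) holds. Here $a=R_{\rm TS}(t)-1$.

*Individual size.* Let the common size be $b$, so that $B=kb$. Put $\kappa=\lfloor k/2\rfloor\ge k/3$ and $A=tkn\ge k^2$. Let $h^*$ attain the maximum in $R_{\rm IS}(t)$.

The derivative of $h\ln(1+A/h^2)$ is $\ln(1+z)-2z/(1+z)$, where $z=A/h^2$. It is positive for $z\ge4$. Hence $h^*\ge\min\{B,\sqrt A/2\}\ge\kappa$. Let $h$ be the largest multiple of $\kappa$ that is at most $\min\{h^*,\kappa b\}$. Then $h^*/6\le h\le h^*$.

Take $M=|U|=n-\kappa b+h\ge n/2$. Let $\boldsymbol y$ be uniform among vectors that give each label in $[\kappa]$ to exactly $h/\kappa$ elements of $U$ and assign nothing else.

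Only $\kappa b-h$ elements lie outside $U$, which gives condition 1. For condition 2, use those elements to complete the first $\kappa$ labels. The other labels can then be filled from the remaining $n-\kappa b$ elements of $U$.

Inequality (5) is trivial for $\beta>h$. Otherwise its left side is at most
$$\frac{(h/\kappa)^\beta}{M(M-1)\cdots(M-\beta+1)}\le\Bigl(\frac{eh}{\kappa M}\Bigr)^\beta,$$
because the denominator is at least $(M!)^{\beta/M}\ge(M/e)^\beta$. Finally, by concavity of the logarithm,
$$a\ge\frac{h^*}{6t}\ln\Bigl(1+\frac A{6(h^*)^2}\Bigr)\ge\frac{R_{\rm IS}(t)-1}{36}.\qquad\square$$

When every element must be labeled, the constant in Theorem 3.1 is also optimal for fixed $k$.

**Theorem 5.3.** *Let $0<\epsilon<1$. Under the total size constraint with $B=n$, an algorithm that is $(1-\epsilon)k$-approximate with probability at least $1/2$ needs at least $\frac12\exp(\epsilon^2n/(3k))-1$ evaluations.*

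*Proof.* Apply Lemma 5.1 with $U=V$, $\kappa=k$, $h=n$, $\gamma=\lfloor(1+\epsilon)n/k\rfloor$, and $\boldsymbol y$ uniform in $[k]^V$. The Chernoff bound gives $\eta=\exp(-\epsilon^2n/(3k))$, and we have $(1-\epsilon)k\gamma<n$. $\square$

*Proof of Theorem 1.1.* The lower bounds follow from Theorem 5.2 and the fact that every ratio is at least $1$.

For the upper bounds, apply Theorems 3.2 and 4.1 with $\delta=1/2$ and parameter $t/8$, which is at least $1$ when $C\ge e^8$. The number of evaluations is
$$O(Q^{1/4}kn\log^3(2n))=O(Q^{1/4}(kn)^{3/2}).$$
This is at most $Q$ for sufficiently large $C$. Both functions $R=R_{\rm TS}$ and $R=R_{\rm IS}$ satisfy $R(t/8)\le8R(t)$ by their definitions, which completes the proof. $\square$

## 6 Conclusions

We determined, up to absolute constants, how well a normalized monotone $k$-submodular function can be minimized with any budget of at least $C(kn)^2$ evaluations. The answer covers the total size constraint and the individual size constraint with equal sizes. For unequal sizes we proved only the upper bound, and the best ratio as a function of $B_1,\dots,B_k$ remains to be determined. We also leave open whether deterministic algorithms attain the same trade-off.
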